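\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\title{Identifiability of Gamma Frailty Models for Bivariate Failure Time Data with Competing Risks: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract.} Gamma frailty is a standard way to describe dependence between two failure times subject to competing risks. Ghosh, Dewanji and Das (2024) state that four such models, with non-parametric baseline cause-specific hazards, are identifiable. The most elaborate is the correlated cause-specific Gamma frailty model. We give a short, self-contained proof for all four, under a weaker assumption on the hazards. One integration separates the causes, and one mixed derivative then gives all the frailty parameters of each cause. We first show by an example that the marginal distributions do not determine the frailty variances, so the proof also replaces an invalid step in the original argument.

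\section{Introduction}

When two related individuals can each fail from one of several causes, their association is often modeled by multiplying the cause-specific hazards by unobserved frailties. See Bandeen-Roche and Liang (2002), Gorfine and Hsu (2011) and Eriksson and Scheike (2015). Without covariates or a parametric form for the baseline hazards, it is not obvious that the observations can separate these hazards from the frailty distribution.

Ghosh et al.\ (2024) study this question for (1) shared, (2) correlated, (3) shared cause-specific and (4) correlated cause-specific Gamma frailty. Their Theorems 4.1, 5.1, 6.1 and 7.1 assert identifiability when the cumulative baseline hazards are continuous and invertible. They seek the variances in the marginal sub-densities, through inverse functions and a limiting argument. For the fourth model, they then obtain the correlations by evaluating the joint sub-density as a sum of four multiple integrals. The step concerning the variances is not valid, as we explain in Section 3, but the theorems are true. The subject is also treated in the thesis of Ghosh (2026); our comparison is with the preprint of May 2024 only.

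The proof given here consists of two short calculations, (\ref{mixed}) and (\ref{separate}) below, and uses neither inverse functions nor joint sub-densities. Its ingredients have a history. Without competing risks, identifiability of the correlated Gamma frailty model is known (see Iachine, 2004, and Wienke, 2010), and the expression of its joint survival function through the marginals is due to Yashin et al.\ (1995). We prove this case in Lemma \ref{onepair} by means of the mixed derivative of the log survival function, a measure of dependence that underlies Dabrowska (1988) and is related to the cross ratio of Oakes (1989). To separate the causes, we apply the classical inversion formula for independent risks (Berman, 1963; Tsiatis, 1975) to one individual, given survival of the other. Conditional cause-specific hazards of this kind are used by Sankaran et al.\ (2006). Our contribution is to combine these ideas into a complete proof. No result from these papers is assumed.

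Section 2 describes the models and Section 3 gives the example. Section 4 proves identifiability when each individual has a single frailty. Section 5 proves the main theorem, on cause-specific frailty, and Section 6 contains some remarks.

\section{Modeling}

For $k=1,2$, let $T_k>0$ be the failure time of the $k$th individual and $J_k\in\{1,\cdots,L_k\}$ its cause. Given the collection $\boldsymbol{\epsilon}$ of positive frailties $\epsilon^{(k)}_j$, the pairs $(T_1,J_1)$ and $(T_2,J_2)$ are independent, with cause-specific hazards
\begin{equation}\label{model}
\lim_{\delta\to0+}\frac{P[t<T_k<t+\delta,\ J_k=j\mid T_k\ge t,\boldsymbol{\epsilon}]}{\delta}
=h^{(k)}_{0j}(t)\,\epsilon^{(k)}_j,\qquad t>0.
\end{equation}
The class $\mathcal{H}_k$ consists of all baseline hazards $(h^{(k)}_{01},\cdots,h^{(k)}_{0L_k})$ such that each $H^{(k)}_{0j}(t)=\int_0^t h^{(k)}_{0j}(u)\,du$ is finite and $H^{(k)}_0(t)=\sum_j H^{(k)}_{0j}(t)$ tends to infinity with $t$. The failure times are then almost surely finite, so the joint sub-distribution functions
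$$F_{j_1j_2}(t_1,t_2)=P[T_1\le t_1,\ T_2\le t_2,\ J_1=j_1,\ J_2=j_2]$$
determine the law of $(T_1,T_2,J_1,J_2)$.

\begin{definition}
Let the frailty distribution have parameter space $\boldsymbol{\Theta}$. A quantity is identified if it takes the same value at any two points of $\mathcal{H}_1\times\mathcal{H}_2\times\boldsymbol{\Theta}$ that give the same functions $F_{j_1j_2}$. The model is identifiable if the frailty parameter and all the $h^{(k)}_{0j}(t)$, $t>0$, are identified. Any assumption on the hazards is imposed at both points.
\end{definition}

It is enough to identify the cumulative hazards. Indeed, the conditional survival function is continuous, so the numerator in (\ref{model}) equals $\epsilon^{(k)}_j[H^{(k)}_{0j}(t+\delta)-H^{(k)}_{0j}(t)](1+o(1))$. Thus $h^{(k)}_{0j}$ is the right derivative of $H^{(k)}_{0j}$ at every $t>0$. (If hazards are instead regarded only as densities, their equality means equality almost everywhere.)

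For $t_1,t_2\ge0$, write
$$W(t_1,t_2)=\exp\Big[-\sum_{k=1}^2\sum_{j=1}^{L_k}\epsilon^{(k)}_jH^{(k)}_{0j}(t_k)\Big].$$
Conditioning on the frailties and using Tonelli's theorem, we have
\begin{align}
S(t_1,t_2)&:=P[T_1>t_1,\ T_2>t_2]=\E\,W(t_1,t_2),\label{S}\\
G_j(t_1,t_2)&:=P[T_1\le t_1,\ J_1=j,\ T_2>t_2]
=\int_0^{t_1}h^{(1)}_{0j}(u)\,\E\big[\epsilon^{(1)}_jW(u,t_2)\big]\,du.\label{G}
\end{align}
Both functions are identified, being probabilities of observable events. We write $G_j(du,t_2)$ for the measure induced by $G_j(\cdot,t_2)$.

All four models are built from one bivariate distribution. Let
$$\boldsymbol{\Theta}_0=\Big\{\theta=(\sigma_1,\sigma_2,\rho):\ \sigma_1,\sigma_2>0,\ \ 0<\rho\le\min\Big(\frac{\sigma_1}{\sigma_2},\frac{\sigma_2}{\sigma_1}\Big)\Big\},\qquad \kappa=\frac{\rho}{\sigma_1\sigma_2}.$$
Take independent Gamma variables $Z_0,Z_1,Z_2$ with unit rate and shapes $\kappa$, $\sigma_1^{-2}-\kappa$ and $\sigma_2^{-2}-\kappa$, where shape zero means the constant zero. A \emph{correlated Gamma pair} with parameter $\theta$ is given by $\epsilon^{(k)}=\sigma_k^2(Z_0+Z_k)$, $k=1,2$. (In the notation of Ghosh et al., $Z_l=\mu_lY_l$.) Its components are Gamma variables with mean one, variances $\sigma_1^2,\sigma_2^2$ and correlation $\rho$. By independence of the $Z_l$, its Laplace transform is
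\begin{equation}\label{laplace}
\mathcal{L}_\theta(s_1,s_2)=\E\,e^{-s_1\epsilon^{(1)}-s_2\epsilon^{(2)}}
=(1+\sigma_1^2s_1+\sigma_2^2s_2)^{-\kappa}\prod_{k=1}^2(1+\sigma_k^2s_k)^{\kappa-1/\sigma_k^2}.
\end{equation}

In the \emph{correlated} model, there is one such pair and $\epsilon^{(k)}_j=\epsilon^{(k)}$ for every $j$. In the \emph{correlated cause-specific} model, $L_1=L_2=L$ and the $(\epsilon^{(1)}_j,\epsilon^{(2)}_j)$, $j=1,\cdots,L$, are independent correlated Gamma pairs with parameters $\theta_j=(\sigma_{1j},\sigma_{2j},\rho_j)\in\boldsymbol{\Theta}_0$. When $\sigma_1=\sigma_2$ and $\rho=1$, the two components of a pair coincide. Imposing this on every pair gives the \emph{shared} and the \emph{shared cause-specific} models. Since $\boldsymbol{\Theta}_0$ includes these boundary points, the shared models need no separate proof.

\section{A non-identifiable model}

This section is not used in the proofs. It shows why the variances have to be found from the dependence between the two individuals. If $\epsilon$ is Gamma with mean one and variance $\sigma^2$, and $H(t)=(e^{\sigma^2t}-1)/\sigma^2$, then
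$$\E\,e^{-\epsilon H(t)}=e^{-t}\qquad\mbox{and}\qquad H'(t)\,\E\big[\epsilon e^{-\epsilon H(t)}\big]=e^{-t}.$$
In the cause-specific models, take $h^{(k)}_{0j}(t)=e^{\sigma_{kj}^2t}$. Every marginal sub-density is then $e^{-Lt}$, whatever the variances are. In the other two models, $h^{(k)}_{0j}(t)=e^{\sigma_k^2t}/L_k$ similarly gives $e^{-t}/L_k$. In particular, the models obtained by setting all correlations to zero are not identifiable. This is the familiar non-identifiability of univariate frailty models without covariates (see Wienke, 2010).

These hazards satisfy all the assumptions of Ghosh et al.\ (2024). Hence equality of the marginal sub-densities does not imply equality of the variances, contrary to the proofs of their Theorems 4.1 and 6.1, on which their other two proofs rely. In those proofs, the two sides of an identity are rewritten in new variables $y(t)$ and $z(t)$ and then integrated up to a common limit $w$. The correct limits are $y(t)$ and $z(t)$, which need not agree.

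\section{Shared and correlated Gamma frailty models}

We begin with a single pair of frailties. The unknown baseline hazards disappear when each time is measured by the corresponding marginal cumulative hazard.

\begin{lemma}\label{onepair}
Let $\theta\in\boldsymbol{\Theta}_0$, and let $H_1,H_2:[0,\infty)\to[0,\infty)$ be continuous functions which vanish at zero, neither being identically zero. Then the function $R(t_1,t_2)=\mathcal{L}_\theta(H_1(t_1),H_2(t_2))$ determines $\theta$, $H_1$ and $H_2$.
\end{lemma}

\begin{proof}
Put $x_1=-\log R(t_1,0)$ and $x_2=-\log R(0,t_2)$. These functions of $t_1$ and $t_2$ are determined by $R$. By (\ref{laplace}),
\begin{equation}\label{clock}
1+\sigma_k^2H_k(t_k)=e^{\sigma_k^2x_k},\qquad k=1,2.
\end{equation}
Substituting this in (\ref{laplace}) gives $\log R(t_1,t_2)=\phi(x_1,x_2)$, where
$$\phi(x_1,x_2)=\sum_{k=1}^2(\kappa\sigma_k^2-1)x_k-\kappa\log\big(e^{\sigma_1^2x_1}+e^{\sigma_2^2x_2}-1\big).$$
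By (\ref{clock}) and the intermediate value theorem, $(x_1,x_2)$ covers a square $[0,c]^2$, with $c>0$, as $(t_1,t_2)$ varies. On this square, $R$ therefore determines the smooth function $\phi$, and hence its mixed derivative (one-sided on the boundary)
\begin{equation}\label{mixed}
D(x_1,x_2)=\frac{\partial^2\phi}{\partial x_1\partial x_2}
=\frac{\rho\sigma_1\sigma_2\,e^{\sigma_1^2x_1+\sigma_2^2x_2}}{\big(e^{\sigma_1^2x_1}+e^{\sigma_2^2x_2}-1\big)^2}.
\end{equation}
At three corners of the square, we find
$$D(0,0)=\rho\sigma_1\sigma_2>0,\qquad \frac{D(c,0)}{D(0,0)}=e^{-c\sigma_1^2},\qquad \frac{D(0,c)}{D(0,0)}=e^{-c\sigma_2^2}.$$
These values determine $\sigma_1$, $\sigma_2$ and $\rho$. Then (\ref{clock}) determines $H_1$ and $H_2$.
\end{proof}

\begin{theorem}\label{individual}
The correlated Gamma frailty model is identifiable within $\mathcal{H}_1\times\mathcal{H}_2\times\boldsymbol{\Theta}_0$. In particular, the shared Gamma frailty model is identifiable.
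\end{theorem}

\begin{proof}
By (\ref{S}), $S(t_1,t_2)=\mathcal{L}_\theta(H^{(1)}_0(t_1),H^{(2)}_0(t_2))$. Lemma \ref{onepair} identifies $\theta$, $H^{(1)}_0$ and $H^{(2)}_0$, and hence the positive function $m(u)=\E[\epsilon^{(1)}\exp\{-\epsilon^{(1)}H^{(1)}_0(u)\}]$. By (\ref{G}),
$$H^{(1)}_{0j}(t)=\int_0^t\frac{G_j(du,0)}{m(u)}$$
is identified for each $j$. Interchanging the individuals identifies each $H^{(2)}_{0j}$.
\end{proof}

\section{Shared and correlated cause-specific Gamma frailty models}

We now have one pair of frailties for each cause. Write
$$W_j(t_1,t_2)=\exp\big[-\epsilon^{(1)}_jH^{(1)}_{0j}(t_1)-\epsilon^{(2)}_jH^{(2)}_{0j}(t_2)\big]$$
and
$$S_j(t_1,t_2)=\E\,W_j(t_1,t_2)=\mathcal{L}_{\theta_j}\big(H^{(1)}_{0j}(t_1),H^{(2)}_{0j}(t_2)\big).$$
Then $W=\prod_jW_j$, and $S=\prod_jS_j$ because the pairs are independent. The main theorem follows once each factor is shown to be identified.

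\begin{theorem}\label{main}
The correlated cause-specific Gamma frailty model is identifiable within $\mathcal{H}_1\times\mathcal{H}_2\times\boldsymbol{\Theta}_0^L$, provided no $H^{(k)}_{0j}$ is identically zero. In particular, the shared cause-specific Gamma frailty model is identifiable under the same condition.
\end{theorem}

\begin{proof}
Fix $j$ and $t_2\ge0$, and put $q(u)=h^{(1)}_{0j}(u)\,\E[\epsilon^{(1)}_jW_j(u,t_2)]$. By Tonelli's theorem,
$$\int_0^{t_1}q(u)\,du=\E\big[W_j(0,t_2)-W_j(t_1,t_2)\big]=S_j(0,t_2)-S_j(t_1,t_2).$$
So the positive function $S_j(\cdot,t_2)$ is absolutely continuous, with derivative $-q$ almost everywhere. By (\ref{G}) and independence of the pairs, $G_j(du,t_2)=q(u)\prod_{i\ne j}S_i(u,t_2)\,du$. On division by $S=\prod_iS_i$, the other causes cancel, and
\begin{equation}\label{separate}
\int_0^{t_1}\frac{G_j(du,t_2)}{S(u,t_2)}=\int_0^{t_1}\frac{q(u)}{S_j(u,t_2)}\,du
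=\log\frac{S_j(0,t_2)}{S_j(t_1,t_2)}.
\end{equation}
The left side is identified. Since $S_j(0,0)=1$, the case $t_2=0$ identifies $S_j(t_1,0)$. Interchanging the individuals identifies $S_j(0,t_2)$, and then (\ref{separate}) identifies $S_j(t_1,t_2)$ for all $t_1,t_2\ge0$. Lemma \ref{onepair}, with $R=S_j$, now identifies $\theta_j$, $H^{(1)}_{0j}$ and $H^{(2)}_{0j}$.
\end{proof}

\section{Concluding remarks}

An invertible cumulative hazard is not identically zero. Therefore Theorem \ref{main} contains Theorems 6.1 and 7.1 of Ghosh et al.\ (2024), while Theorem \ref{individual} contains their Theorems 4.1 and 5.1. The baseline hazards may now vanish on intervals, and every correlation may attain its upper bound. The remaining condition cannot be dropped for the correlated cause-specific model: if some $H^{(k)}_{0j}$ is identically zero, then $\rho_j$ does not affect the law of the observations.

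The proofs apply unchanged when $(t_1,t_2)$ is restricted to a rectangle $[0,\tau_1]\times[0,\tau_2]$. Thus, if follow-up ends at fixed times $\tau_k$ with every $H^{(k)}_{0j}(\tau_k)>0$, the frailty parameters are still identified, as are the cumulative baseline hazards up to those times.

Finally, (\ref{separate}) does not use the Gamma distribution. Whenever the frailty pairs of different causes are independent, it reduces identifiability with competing risks to identifiability with a single risk.

\section{References}

\begingroup
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Bandeen-Roche, K., and Liang, K. Y. (2002). Modelling multivariate failure time associations in the presence of a competing risk. Biometrika, 89(2), 299--314.

Berman, S. M. (1963). Note on extreme values, competing risks and semi-Markov processes. The Annals of Mathematical Statistics, 34(3), 1104--1106.

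Dabrowska, D. M. (1988). Kaplan--Meier estimate on the plane. The Annals of Statistics, 16(4), 1475--1489.

Eriksson, F., and Scheike, T. (2015). Additive gamma frailty models with applications to competing risks in related individuals. Biometrics, 71(3), 677--686.

Ghosh, B. (2026). Bivariate current status data with competing risks using frailty models. Ph.D. thesis, Indian Statistical Institute, Kolkata.

Ghosh, B., Dewanji, A., and Das, S. (2024). Model identifiability for bivariate failure time data with competing risk: non-parametric cause-specific hazards and Gamma frailty. arXiv preprint, May 2024.

Gorfine, M., and Hsu, L. (2011). Frailty-based competing risks model for multivariate survival data. Biometrics, 67(2), 415--426.

Iachine, I. A. (2004). Identifiability of bivariate frailty models. Preprint 5, University of Southern Denmark.

Oakes, D. (1989). Bivariate survival models induced by frailties. Journal of the American Statistical Association, 84(406), 487--493.

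Sankaran, P. G., Lawless, J. F., Abraham, B., and Antony, A. A. (2006). Estimation of distribution function in bivariate competing risk models. Biometrical Journal, 48(3), 399--410.

Tsiatis, A. (1975). A nonidentifiability aspect of the problem of competing risks. Proceedings of the National Academy of Sciences, 72(1), 20--22.

Wienke, A. (2010). Frailty models in survival analysis. Chapman and Hall/CRC.

Yashin, A. I., Vaupel, J. W., and Iachine, I. A. (1995). Correlated individual frailty: an advantageous approach to survival analysis of bivariate data. Mathematical Population Studies, 5(2), 145--159.

\endgroup
\end{document}
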